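# A short proof of the ODE limit for coupled random walk Metropolis chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Sherlock showed that the squared norms and the inner product of two coupled random walk Metropolis chains with a standard Gaussian target converge, as the dimension grows, to the solution of an ordinary differential equation. We give a short, elementary proof for all three of their couplings and every initial condition. It uses neither generators nor the Markov property of the three statistics. One Gaussian integration by parts yields the drift, and one Lipschitz estimate identifies the limit. The proof also settles existence and uniqueness for the equation. Uniqueness can fail only for the synchronous coupling started from coincident chains, and in that case we identify the solution which the chains follow.

## 1 Introduction

Couplings of Markov chain Monte Carlo algorithms provide unbiased estimators (Jacob et al., 2020) and computable convergence bounds (Biswas et al., 2019), as long as they bring the two chains together quickly. For the random walk Metropolis (RWM) algorithm, Papp and Sherlock (2022), hereafter PS, study this requirement in high dimensions. Their main result (PS, Theorem 2) is an ordinary differential equation (ODE) limit for the Gram matrix of the two chains. It extends the one-chain limit of Christensen et al. (2005), which Jourdain et al. (2015) and Kuntz et al. (2019) carried over to non-Gaussian targets.

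The only proof of the two-chain limit that we know is the original one. It shows that the Gram matrix is a Markov process, computes the limiting drift through several auxiliary lemmas, and proves convergence of the generators. It then applies an approximation theorem for Feller semigroups, which requires a core for the limiting generator. For the core, PS cite a theorem on Lévy processes, which does not cover state-dependent drifts. Some further argument is needed here, because the drift is discontinuous for one coupling and admits several solutions for another (Remark 1).

Our proof (Section 3 and Appendix A) does without the Markov property, the generators and the core. It rests on three observations.

1. A squared norm is the inner product of a chain with itself. So only one increment has to be computed, and integration by parts evaluates it.
2. The coupling enters the limit through one number, the standard deviation of the difference of the two linearized log-acceptance ratios. The drift is Lipschitz in this number.
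3. An accepted move raises the squared norm by at most $-2\log U$, where $U$ is the acceptance uniform. So no localization is needed.

Passing from one-step estimates to an ODE by a martingale inequality is classical (Kurtz, 1970; Darling and Norris, 2008), and Kuntz et al. (2019) argue in this spirit for one RWM chain. The Lipschitz estimate comes from the identity of Plackett (1954). PS (Lemma 11) compute a related derivative in the stationary case for their study of fixed points. Section 4, which is not needed for the ODE limit, records that the same estimates also give the three optimality theorems of PS.

## 2 Couplings of the RWM algorithm

Fix $\ell>0$, let $d\ge2$ and put $h=\ell d^{-1/2}$. For a target $\pi$ on $\mathbb R^d$, one step of the coupled chains $(X_k,Y_k)_{k\ge0}$ takes $(X,Y)$ to
$$
X'=X+hZ_xB_x,\qquad Y'=Y+hZ_yB_y .
$$
Here $B_x=\mathbf 1\{\log U_x\le\log\pi(X+hZ_x)-\log\pi(X)\}$, the variables $Z_x\sim\mathcal N(0,I_d)$ and $U_x\sim\mathrm{Unif}(0,1)$ are independent, and likewise for $Y$.

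We consider three couplings. In each, $U_x=U_y=U$ is independent of $(Z_x,Z_y)$.

1. **CRN** (common random numbers): $Z_y=Z_x$.
2. **Reflection:** $Z_y=Z_x-2(e^\top Z_x)e$, where $e=(X-Y)/\|X-Y\|$.
3. **GCRN** (gradient common random numbers, introduced by PS): $Z_x=Z+(Z_\nabla-n_x^\top Z)n_x$ and $Z_y=Z+(Z_\nabla-n_y^\top Z)n_y$.

In the third, $Z\sim\mathcal N(0,I_d)$ and $Z_\nabla\sim\mathcal N(0,1)$ are independent, and $n_x,n_y$ are the unit vectors along $\nabla\log\pi(X)$ and $\nabla\log\pi(Y)$.

As in PS, degenerate cases reduce to CRN. We take $e=0$ if $X=Y$. If one gradient vanishes we use the direction of the other for both $n_x$ and $n_y$, and if both vanish we use any common unit vector. Under each coupling, $X=Y$ implies $X'=Y'$.

## 3 Analysis: standard Gaussian case

Let $\pi=\mathcal N(0,I_d)$. We summarize a pair of states by
$$
W(X,Y)=\tfrac1d\big(\|X\|^2,\|Y\|^2,X^\top Y\big)\in\mathcal S=\{(x,y,v):x,y\ge0,\ v^2\le xy\},
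$$
and study the process $W^{(d)}_t=W(X_{\lfloor td\rfloor},Y_{\lfloor td\rfloor})$. For $w=(x,y,v)\in\mathcal S$, the scaled squared distance between the states is
$$
s=x+y-2v\ge(\sqrt x-\sqrt y)^2 .
$$

### 3.1 Limiting drift

The linear parts of the two log-acceptance ratios are $G_x=-hX^\top Z_x$ and $G_y=-hY^\top Z_y$. We begin with their joint law, which is Proposition 1 of PS in a different parametrization. All proofs are in Appendix A.

**Proposition 1.** *Let $W(X,Y)=(x,y,v)$. Then $(G_x,G_y)$ is a centred Gaussian pair, and $G_x$, $G_y$, $G_x-G_y$ have variances $\ell^2x$, $\ell^2y$, $\ell^2\sigma^2$, where*
$$
\sigma_{\rm crn}=\sqrt s,\qquad \sigma_{\rm refl}=\frac{|x-y|}{\sqrt s},\qquad \sigma_{\rm gcrn}=|\sqrt x-\sqrt y|, \tag{1}
$$
*and $\sigma_{\rm refl}=0$ when $s=0$.*

Let $f(u)=1\wedge e^{u-\ell^2/2}$, so that $0\le f'\le1$. For any $x,y\ge0$ and $|\sqrt x-\sqrt y|\le\sigma\le\sqrt x+\sqrt y$, take a centred Gaussian pair with the three variances above, and set
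$$
p(x)=\mathbb E f(G_x),\qquad q(x)=\mathbb E f'(G_x),\qquad g(x,y,\sigma)=\mathbb E[f(G_x)\wedge f(G_y)] .
$$
All three functions take values in $[0,1]$. The limiting drift is $c(w)=(a(x),a(y),b(w))$, where
$$
a(x)=\ell^2\{p(x)-2xq(x)\},\qquad b(w)=\ell^2\{g(x,y,\sigma)-vq(x)-vq(y)\},
$$
and $\sigma$ is given by (1). Completing the square gives, with $\ell/0=\infty$,
$$
q(x)=e^{\ell^2(x-1)/2}\,\Phi\Big(\frac{\ell}{2\sqrt x}-\ell\sqrt x\Big),\qquad p(x)=q(x)+\Phi\Big(-\frac{\ell}{2\sqrt x}\Big), \tag{2}
$$
where $\Phi$ is the standard normal distribution function. Hence $c$ is the drift $c_\ell$ of PS, whose correlation parameter is $\rho=(x+y-\sigma^2)/(2\sqrt{xy})$.

**Proposition 2.** *Let $W(X,Y)=w=(x,y,v)$ and $\Delta=d\{W(X',Y')-w\}$. There is a constant $C$, depending only on $\ell$, such that under each coupling*
$$
\|\mathbb E\Delta-c(w)\|\le C(1+x+y)\,d^{-1/2},\qquad \|c(w)\|+\mathbb E\|\Delta\|^2\le C(1+x+y).
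$$

### 3.2 Scaling limit

By a *solution* of $\dot w=c(w)$ started from $w_0=(x_0,y_0,v_0)$ we mean a continuous $\mathcal S$-valued function satisfying
$$
w(t)=w_0+\int_0^t c(w(u))\,\mathrm du. \tag{3}
$$
Write $s_0=x_0+y_0-2v_0$. The drift can be singular on $\{s=0\}$, but solutions never reach this set from outside.

**Proposition 3.** *Consider solutions of (3) on an interval $[0,T]$.*

1. *If $s_0>0$, every solution has $s>0$ on all of $[0,T]$, and there is at most one solution.*
2. *If $s_0=0$, at most one solution has $s\equiv0$. Under the reflection and GCRN couplings, every solution has $s\equiv0$.*

These propositions lead to the main theorem of PS.

**Theorem 1.** *Let $W^{(d)}_0=w_0\in\mathcal S$ for all $d$, and fix any of the three couplings. Then (3) has a solution $w$ on $[0,\infty)$ such that, for every $T<\infty$,*
$$
\sup_{t\le T}\|W^{(d)}_t-w(t)\|\to0\quad\text{in probability as }d\to\infty .
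$$
*In particular, $W^{(d)}\Rightarrow w$. The solution of (3) is unique, except possibly under CRN with $s_0=0$. In that case $w$ is the unique solution with $s\equiv0$.*

**Remark 1.** The last sentence is needed to give a meaning to "the solution" in the statement of PS. Under CRN with $w_0=(1,1,1)$, equation (3) has both the constant solution and a solution with $s(t)>0$ for all $t>0$ (Appendix A.6). Under the reflection coupling, $c$ is discontinuous at the same point, since $\sigma_{\rm refl}$ vanishes on $\{x=y\}$ but tends to $2$ along $\{v=\sqrt{xy},\ x\ne y\}$.

## 4 Asymptotic optimality

PS measure the contraction of a coupling by its expected jump concordance, $\mathrm{EJC}=\mathbb E[h^2Z_x^\top Z_yB_xB_y]$. Let $\mathcal M$ be the class of all couplings of $(Z_x,U_x)$ with $(Z_y,U_y)$ given the current states. Let $\mathcal P\subset\mathcal M$ consist of those for which $(U_x,U_y)$ is independent of $(Z_x,Z_y)$. The following statement merges their Theorems 1, 3 and 4, and its proof condenses their argument. The target and the states may be random.

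**Theorem 2.** *Suppose that, for constants $\alpha_x,\alpha_y\ge0$ and $\beta$, as $d\to\infty$,*
$$
\log\pi(X+hZ_x)-\log\pi(X)=\alpha_xn_x^\top Z_x-\beta+o_{\mathbb P}(1), \tag{4}
$$
*and likewise for $Y$. Then, with $N\sim\mathcal N(0,1)$,*
$$
\lim_{d\to\infty}\ \sup_{\mathcal P}\ \mathrm{EJC}=\ell^2\,\mathbb E\big[1\wedge e^{\alpha_xN-\beta}\wedge e^{\alpha_yN-\beta}\big],
$$
*and GCRN attains this limit. If $\alpha_x=\alpha_y$, the same holds with $\mathcal M$ in place of $\mathcal P$.*

*Condition (4) holds in the following cases, where the $\omega_i>0$ are i.i.d. with $m=\mathbb E\omega_1^2<\infty$.*

1. *The target is $\mathcal N(0,\Omega^{-1})$ with $\Omega=\mathrm{diag}(\omega_i^2)$, and the states satisfy $h\|\Omega X\|=\alpha_x$ and $h\|\Omega Y\|=\alpha_y$. Here $\beta=\ell^2m/2$.*
2. *The target is $\prod_i\omega_ie^{V(\omega_ix_i)}$, where $e^V$ is a probability density, $V''$ is bounded and continuous, and $I=\int(V')^2e^V<\infty$. Both $X$ and $Y$ have law $\pi$. Here $\alpha_x^2=\alpha_y^2=2\beta=\ell^2mI$, and the limit equals $2\ell^2\Phi(-\ell\sqrt{mI}/2)$.*

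## 5 Discussion

The proof of Theorem 1 uses little about the couplings. The pair $(G_x,G_y)$ must be Gaussian, $\mathbb E\|Z_x-Z_y\|^2$ must be bounded, and coincident chains must stay together. In addition, $\sigma$ must be a function of $w$ which, on $\{s>0\}$, is continuous and locally Lipschitz in $v$. These properties can be checked directly for other couplings with a common acceptance uniform. The last step of the proof is a compactness argument, so, like the original, it gives no rate of convergence.

## A Proofs

Appendices A.1–A.5 contain the whole proof of Theorem 1.

### A.1 Auxiliary results

We use two classical Gaussian identities.

- *Integration by parts* (Stein, 1981). If $Z\sim\mathcal N(0,I_d)$ and $\psi$ is Lipschitz, then $\mathbb E[Z\psi(Z)]=\mathbb E\nabla\psi(Z)$.
- *Plackett's identity* (Plackett, 1954). Let $(G_1,G_2)$ be a nondegenerate centred Gaussian pair with density $\varphi$, fixed variances and covariance $\kappa$. Then $\partial_\kappa\mathbb P(G_1>u,G_2>u)=\varphi(u,u)$. This follows by integrating $\partial_\kappa\varphi=\partial_1\partial_2\varphi$ over the quadrant.

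**Lemma 1.** *The function $a$ is locally Lipschitz on $[0,\infty)$. The function $g$ is continuous, and it is $\ell/\sqrt{2\pi}$-Lipschitz in $\sigma$.*

*Proof.* By (2), $a$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Its derivative is bounded near $0$, because every negative power of $x$ in it carries a factor $e^{-\ell^2/(8x)}$.

The function $g$ is continuous because $f$ is bounded and continuous, and a centred Gaussian law is weakly continuous in its covariance matrix. It therefore suffices to bound $\partial_\sigma g$ for $|\sqrt x-\sqrt y|<\sigma<\sqrt x+\sqrt y$. In this range $(G_x,G_y)$ has a density $\varphi$, and its covariance is $\kappa=\ell^2(x+y-\sigma^2)/2$. Since
$$
g=\int f'(u)\,\mathbb P(G_x>u,G_y>u)\,\mathrm du,
$$
Plackett's identity gives
$$
\partial_\sigma g=-\ell^2\sigma\int f'(u)\varphi(u,u)\,\mathrm du. \tag{5}
$$
We may differentiate under the integral because $f'$ is integrable and $\varphi$ is bounded, locally uniformly in $\sigma$. Now $0\le f'\le1$, and $\int\varphi(u,u)\,\mathrm du$ is the density of $G_x-G_y$ at zero, namely $1/(\sqrt{2\pi}\,\ell\sigma)$. Hence $|\partial_\sigma g|\le\ell/\sqrt{2\pi}$. ∎

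### A.2 Proof of Proposition 1

The pair is a linear image of a centred Gaussian vector, and the first two variances are immediate. Under CRN, $G_x-G_y=-h(X-Y)^\top Z_x$. Under GCRN, $G_x-G_y=\ell(\sqrt x-\sqrt y)Z_\nabla$. Under reflection with $X\ne Y$,
$$
G_x-G_y=-h\{X-Y+2(e^\top Y)e\}^\top Z_x=-h\,\frac{\|X\|^2-\|Y\|^2}{\|X-Y\|}\,e^\top Z_x .
$$
Taking variances gives (1). ∎

### A.3 Proof of Proposition 2

The bound on $\|c(w)\|$ holds because $p,q,g\in[0,1]$ and $2|v|\le x+y$. For the other two bounds it suffices to treat the third coordinate,
$$
\Delta_3=hY^\top Z_xB_x+hX^\top Z_yB_y+h^2Z_x^\top Z_yB_xB_y .
$$
Indeed, $\Delta_1$ has the law of $\Delta_3$ for the pair $(X,X)$, and $a(x)=b(x,x,x)$. The same applies to $\Delta_2$.

The three terms of $\Delta_3$ have second moments at most $\ell^2y$, $\ell^2x$ and $h^4\mathbb E\|Z_x\|^4\le3\ell^4$. This bounds $\mathbb E\Delta_3^2$.

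For the mean, put $\varepsilon_x=\|Z_x\|^2/d-1$, so that $\mathbb E\varepsilon_x^2=2/d$. Then $B_x=\mathbf 1\{U\le A_x\}$, where
$$
A_x=f(G_x-\ell^2\varepsilon_x/2),\qquad |A_x-f(G_x)|\le\ell^2|\varepsilon_x|/2,
$$
and likewise for $Y$. Integrating out $U$ gives
$$
\mathbb E\Delta_3=\mathbb E[hY^\top Z_xA_x]+\mathbb E[hX^\top Z_yA_y]+\mathbb E[h^2Z_x^\top Z_y\,(A_x\wedge A_y)] .
$$
By Cauchy–Schwarz, the first term is within $\ell^3\sqrt{y/(2d)}$ of
$$
\mathbb E[hY^\top Z_x\,f(-hX^\top Z_x)]=-h^2X^\top Y\,\mathbb Ef'(G_x)=-\ell^2vq(x),
$$
where we integrated by parts. Symmetrically, the second term is within $\ell^3\sqrt{x/(2d)}$ of $-\ell^2vq(y)$.

For the third term, write
$$
h^2Z_x^\top Z_y=\ell^2+\frac{\ell^2}{2}(\varepsilon_x+\varepsilon_y)-\frac{\ell^2}{2d}\|Z_x-Z_y\|^2. \tag{6}
$$
The expectation of $\|Z_x-Z_y\|^2$ is $0$ under CRN and $4$ under reflection. Under GCRN it is at most $8$, since $Z_x-Z$ and $Z_y-Z$ each have mean square norm $2$. So replacing $h^2Z_x^\top Z_y$ by $\ell^2$, and then $A_x\wedge A_y$ by $f(G_x)\wedge f(G_y)$, changes the third term by $O(d^{-1/2})$, uniformly in $w$. What remains is $\ell^2g(x,y,\sigma)$. The three main terms add up to $b(w)$. ∎

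### A.4 Proof of Proposition 3

Both $x(\cdot)$ and $y(\cdot)$ solve the scalar equation $\dot z=a(z)$. As $a$ is locally Lipschitz, two solutions of this equation that agree at one time agree at all times. Hence $x(\cdot)$ and $y(\cdot)$ are determined by $w_0$, and there are two cases.

If $x_0\ne y_0$, then $x(t)\ne y(t)$ for all $t$, so $s\ge(\sqrt x-\sqrt y)^2>0$ throughout.

If $x_0=y_0$, then $x\equiv y$, and almost everywhere
$$
\dot s=2a(x)-2b(w)=2\ell^2\{p(x)-g(x,x,\sigma)-q(x)s\}. \tag{7}
$$
Since $g\le p$ and $q\le1$, this gives $s(t)\ge s_0e^{-2\ell^2t}$.

*Claim 1.* In both cases $s_0>0$ implies $s>0$ on $[0,T]$. Take two solutions $(x,y,v)$ and $(x,y,\tilde v)$. Along both, $s$ is bounded away from zero, so (1) gives $|\sigma-\tilde\sigma|\le L|v-\tilde v|$ on $[0,T]$ for some constant $L$. By Lemma 1,
$$
|v(t)-\tilde v(t)|\le\ell^2(\ell L+2)\int_0^t|v(u)-\tilde v(u)|\,\mathrm du .
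$$
Gronwall's inequality gives $v=\tilde v$.

*Claim 2.* If $s_0=0$ then $x_0=y_0$, and a solution with $s\equiv0$ must equal $(x,x,x)$. Under reflection and GCRN, $x\equiv y$ forces $\sigma\equiv0$ and hence $g=p$. Then (7) reads $\dot s=-2\ell^2q(x)s$, so $s\equiv0$. ∎

### A.5 Proof of Theorem 1

**The process nearly solves the equation.** Let
$$
R^{(d)}_t=W^{(d)}_t-w_0-\int_0^tc(W^{(d)}_u)\,\mathrm du .
$$
We show that, for each $T$,
$$
\mathbb E\sup_{t\le T}\|R^{(d)}_t\|=O(d^{-1/2}). \tag{8}
$$
Write $w_k=(x_k,y_k,v_k)=W(X_k,Y_k)$ and $\Delta_k=d(w_{k+1}-w_k)$. Let $\mathbb E_k$ denote expectation given the history of both chains up to step $k$, and let $U_k$ be the uniform used in the next step.

The acceptance rule gives $\|X_{k+1}\|^2\le\|X_k\|^2-2\log U_k$, and the same holds for $Y$. Therefore $K=\max_{k\le Td}(1+x_k+y_k)$ satisfies $\mathbb EK\le1+x_0+y_0+4T$.

With $n=\lfloor td\rfloor$,
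$$
R^{(d)}_t=\frac1d\sum_{k<n}(\Delta_k-\mathbb E_k\Delta_k)+\frac1d\sum_{k<n}\{\mathbb E_k\Delta_k-c(w_k)\}-\Big(t-\frac nd\Big)c(w_n).
$$
The first term is a martingale in $n$. By Doob's inequality and Proposition 2, the supremum of its norm over $t\le T$ has second moment at most $4CT\,\mathbb EK/d$. By Proposition 2 again, the other two terms have total norm at most $CK(Td^{-1/2}+d^{-1})$. This proves (8).

**Limit points exist.** Realize all the processes on one probability space. Every sequence of dimensions tending to infinity has a subsequence with $\sum d^{-1/2}<\infty$. Along such a subsequence, (8) shows that almost surely $R^{(d)}\to0$ locally uniformly. Fix an outcome for which this holds.

Since $c$ grows at most linearly, Gronwall's inequality bounds $W^{(d)}$ on compact intervals, uniformly along the subsequence. The functions $W^{(d)}-R^{(d)}=w_0+\int_0^{\cdot}c(W^{(d)}_u)\,\mathrm du$ are then uniformly Lipschitz on compact intervals. By the Arzelà–Ascoli theorem, every further subsequence of $W^{(d)}$ has a locally uniform limit point $w$, which is continuous and $\mathcal S$-valued.

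**Limit points solve the equation.** Suppose first that $s_0=0$. Then the chains coincide forever, so $W^{(d)}$ and $w$ lie in $\{s=0\}$. On this set $c(x,x,x)=a(x)(1,1,1)$ is continuous, and bounded convergence gives (3), with $s\equiv0$.

Suppose now that $s_0>0$, and let $\tau\le\infty$ be the first time at which $s$ vanishes along $w$. By (1), (2) and Lemma 1, $c$ is continuous on $\{s>0\}$. Bounded convergence then gives (3) for all finite $t\le\tau$. If $\tau$ were finite, Proposition 3 would give $s(\tau)>0$, a contradiction. So $\tau=\infty$.

This proves existence, and Proposition 3 gives the uniqueness assertions. In particular, all limit points equal the same deterministic function $w$. Thus every sequence of dimensions tending to infinity has a subsequence along which, almost surely, $W^{(d)}\to w$ locally uniformly. This implies the claimed convergence in probability. ∎

### A.6 Proof of the non-uniqueness in Remark 1

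By (2), $a(1)=0$, so $x\equiv y\equiv1$. Under CRN, (7) becomes $\dot s=F(s)$, where
$$
F(s)=2\ell^2\{g(1,1,0)-g(1,1,\sqrt s)-q(1)s\}.
$$
Here $(G_x+G_y)/2$ has variance $\ell^2(1-\sigma^2/4)$ and is independent of $G_x-G_y$. So (5) reads
$$
\partial_\sigma g(1,1,\sigma)=-\frac{\ell}{\sqrt{2\pi}}\,q(1-\sigma^2/4),
$$
and $F(s)/\sqrt s$ has a positive limit as $s\downarrow0$. The relation $t=\int_0^{s(t)}\mathrm du/F(u)$ therefore defines, for small $t$, a solution that leaves zero at once. By Theorem 1 and Proposition 3 it extends to all times with $s>0$. Since $F(0)=0$, the function $s\equiv0$ is also a solution. ∎

### A.7 Proof of Theorem 2

Put $F_x=1\wedge\exp(\alpha_xn_x^\top Z_x-\beta)$ and $\tilde B_x=\mathbf 1\{U_x\le F_x\}$, and likewise for $Y$. By (4), $\mathbb P(B_x\ne\tilde B_x)\to0$, and this probability does not depend on the coupling. The same holds for $Y$. So (6) gives
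$$
\mathrm{EJC}\le\ell^2\,\mathbb E[\tilde B_x\tilde B_y]+o(1)
$$
uniformly over $\mathcal M$, with equality up to $o(1)$ under GCRN.

For a coupling in $\mathcal P$, conditioning on everything but the uniforms gives
$$
\mathbb E[\tilde B_x\tilde B_y]\le\mathbb E[F_x\wedge F_y]\le\int_0^1\mathbb P(F_x>u)\wedge\mathbb P(F_y>u)\,\mathrm du .
$$
The right side does not depend on the coupling. Under GCRN both inequalities are equalities, because $U_x=U_y$ and $F_x,F_y$ are nondecreasing functions of the same variable $Z_\nabla$. This proves the claim for $\mathcal P$. If $\alpha_x=\alpha_y$, then GCRN has $\tilde B_x=\tilde B_y$. It thus attains the bound $\mathbb E[\tilde B_x\tilde B_y]\le\mathbb E\tilde B_x$, which holds throughout $\mathcal M$.

It remains to check (4). In case 1 the log-acceptance ratio equals
$$
\alpha_xn_x^\top Z_x-\frac{\ell^2}{2d}\sum_i\omega_i^2Z_{x,i}^2,
$$
and the law of large numbers applies.

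In case 2 the rescaled coordinates $\xi_i=\omega_iX_i$ are i.i.d. with density $e^V$ and are independent of the $\omega_i$. By Taylor's formula, the log-acceptance ratio equals
$$
\Big\{\frac{\ell^2}{d}\sum_i\omega_i^2V'(\xi_i)^2\Big\}^{1/2}n_x^\top Z_x+\frac{\ell^2}{d}\sum_i\omega_i^2Z_{x,i}^2\int_0^1(1-u)V''(\xi_i+uh\omega_iZ_{x,i})\,\mathrm du .
$$
By dominated convergence, setting $h=0$ inside the integral changes the second term by $o(1)$ in $L^1$. The law of large numbers and the identity $\int V''e^V=-I$, obtained by integrating by parts, then give (4). The value of the limit follows from (2) at $x=1$, with $\ell$ replaced by $\alpha_x$. ∎
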